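\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Sequential Relevance Maximization with Unknown User Patience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the sequential relevance maximization problem of Kamble, Fawaz and Silveira, a user of hidden type gives binary feedback on the products shown to her, and stays for each further product with probability $\beta$. Their optimal and farsighted greedy policies need the value of $\beta$, while their naive greedy policy barely uses it. We determine how far the guarantee of the naive policy can be improved by any policy that is not told $\beta$.

Suppose that the mean session length $1/(1-\beta)$ is known only to lie between $T/\lambda$ and $T$. We prove that in the worst case the best randomized policy loses a factor of
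\[
(1+o(1))\sqrt{\frac{\ln T\cdot\min\{\ln\lambda,\ \ln\ln T\}}{2\pi}}
\]
against the optimal payoff, whenever this quantity tends to infinity. The lower bound holds regardless of computing power. Thus a constant factor guarantee requires knowing the mean session length to relative accuracy $O(1/\ln T)$, and knowing it within a factor $\ln T$ is asymptotically no better than knowing nothing.

We also settle the worst case order of the two greedy policies. The ratio of the naive policy is asymptotic to $1-\beta$ as $\beta\to1$, which is twice its known guarantee. The ratio of the farsighted policy is at most $12(1-\beta)$, so its known guarantee of $1-\beta$ is tight up to a constant.
\end{abstract}

\section{Introduction}

A recommender that learns a user's taste within a single session must decide how much of the session to invest in learning. The answer depends on how long the user will stay. Kamble, Fawaz and Silveira \cite{kfs} modeled this problem as follows. The user has a hidden type drawn from a known prior, and the type determines which products are relevant to her. She reports the relevance of each product shown, and then leaves with probability $1-\beta$. The payoff is the expected number of relevant products shown. Besides computing the optimal policy, they proved that a farsighted greedy policy attains a fraction $1-\beta$ of the optimal payoff, and that a naive greedy policy attains a fraction $\frac{1-\beta}{1+\beta}$.

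The naive policy uses $\beta$ only to compare groups of products of different sizes, and in the simulations of \cite[Section 5]{kfs} it is noted to be independent of $\beta$. This is a useful property, because a user's patience cannot be learned during her session: the only evidence that she is impatient is that she has left. It leads to the question that we study. \emph{How good can a single policy be for many values of $\beta$ at once?}

Our main result (Theorem~\ref{thm:main}) answers this question, including the leading constant. Let $T$ be the largest possible mean session length. Three cases illustrate the answer.
\begin{itemize}
\item An accurate estimate: the worst case loss is bounded by a constant if and only if the mean session length is known to relative accuracy $O(1/\ln T)$.
\item A rough estimate: if the mean is known within a fixed factor $\lambda>1$, the loss is asymptotic to $\sqrt{\ln T\ln\lambda/(2\pi)}$.
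\item No estimate: the loss is asymptotic to $\sqrt{\ln T\ln\ln T/(2\pi)}$. It is already this large when the mean is known within a factor $\ln T$.
\end{itemize}
For the lower bound we construct instances that offer many searches of different lengths. Each search is worthwhile only for a narrow band of values of $\beta$, and the session has room for only one of them. For the upper bound we show that no instance can be worse.

We then use instances of the same kind to show that both greedy policies of \cite{kfs} lose a factor of order $1/(1-\beta)$ in the worst case, even though they are given $\beta$. In particular, the recursive lookahead of the farsighted policy improves the worst case by at most a constant factor.

\subsection{Related work}

The closest work is \cite{kfs}, from which we take the model, the two greedy policies, and two proof ideas that are marked where they are used. That paper proves guarantees for its policies but gives no matching examples. We know of no earlier bound on the cost of an unknown $\beta$ in this model.

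With a fixed budget in place of a geometric session, the problem is known as Bayesian active search. Garnett et al.\ \cite{garnett} showed that a policy with a fixed lookahead can be arbitrarily worse than one with a longer lookahead. This does not cover the farsighted policy, whose lookahead is unbounded. Jiang et al.\ \cite{jiang} ruled out a constant approximation ratio for polynomial time policies with oracle access to the posterior. Their instances hide a large treasure behind a few informative items, and ours share this feature. Their obstacle is computational, however, and the budget is known.

Unknown horizons have been studied in other models. Russell and Zilberstein \cite{rz} make an algorithm interruptible by restarting it with geometrically growing budgets. Our second policy also restarts, but it must skip most budgets, since here a constant factor slowdown can cost a power of $T$ in payoff. Balseiro, Kroer and Kumar \cite{bkk} obtain competitive ratios for online resource allocation that degrade logarithmically with the uncertainty in the horizon. Chatterjee and Doyen \cite{cd} plan against an adversarial stopping time of known mean, and Mandal et al.\ \cite{mandal} learn the law of the episode length over many episodes. For Bayesian bandits with independent arms, Sellke and Valiant \cite{sv} show that Thompson sampling makes at most twice the optimal expected discounted number of mistakes, for every discount factor at once. Our lower bound shows that there is no such constant for the payoff studied here.

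Several of our tools are classical. The constant $\sqrt{2\pi}$ arises in the same way as in the minimax regret of universal coding \cite{shtarkov,rissanen}, where one mixture must compete with every member of a smooth parametric family. Our optimal payoff need not be smooth in $\beta$, so we replace the usual Laplace approximation by an energy estimate that uses Minty's parametrization of a monotone graph \cite{minty}. The schedule of restarts is drawn by Madow's systematic sampling \cite{madow}.

\subsection{Structure of the paper}

Section~\ref{sec:model} gives the model and states the main theorem. Section~\ref{sec:prop} establishes three properties of the optimal payoff as a function of $\beta$. Section~\ref{sec:pol} turns them into two policies and gives the matching lower bound. Section~\ref{sec:greedy} treats the greedy policies, and Section~\ref{sec:disc} describes what remains open. All proofs are in the appendix.

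\section{Model}\label{sec:model}

An \emph{instance} has finitely many categories, with $L_j\geq1$ products in category $j$. It also has a prior on finitely many user types, and a binary \emph{relevance matrix} that records which categories each type finds relevant. The parameter $\beta$ is not part of the instance. We assume that some category is relevant with positive probability.

At each opportunity $t=0,1,2,\dots$ a policy shows a product that it has not shown before, and learns whether it is relevant. A policy may be randomized. It may also leave an opportunity unused, although this never helps. A \emph{pure} policy is a deterministic policy that uses every opportunity until the products run out. There are finitely many pure policies.

Let $r_t(\psi)$ be the probability that policy $\psi$ shows a relevant product at opportunity $t$ to a user who never leaves. The actual user is still present with probability $\beta^t$, independently of everything else. We write $\beta=e^{-\theta}$ with $\theta\in(0,\infty]$. The payoff of $\psi$ and the optimal payoff are
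\[
V^\psi(\theta)=\sum_{t\geq0}\beta^t r_t(\psi),\qquad V(\theta)=\max_\psi V^\psi(\theta),
\]
and the maximum is attained by a pure policy. The mean session length $T_\theta=1/(1-\beta)$ satisfies
\begin{equation}\label{eq:T}
1/\theta\leq T_\theta\leq 1+1/\theta .
\end{equation}

\subsection{Relevance maximization without knowing $\beta$}

\begin{definition}
For $1<\lambda\leq T$, the \emph{price of unknown patience} is
\[
R(T,\lambda)=\sup_{\mathrm{instances}}\ \inf_{\psi}\ \sup_{\theta:\ T/\lambda\leq T_\theta\leq T}\ \frac{V(\theta)}{V^\psi(\theta)} .
\]
The policy $\psi$ may be randomized and may depend on the instance, on $T$ and on $\lambda$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $T\to\infty$ and let $\lambda=\lambda(T)\in(1,T]$. If $\ln\lambda\ln T$ is bounded, then $R(T,\lambda)$ is bounded. If $\ln\lambda\ln T\to\infty$, then
\[
R(T,\lambda)=(1+o(1))\sqrt{\frac{\ln T\cdot\min\{\ln\lambda,\ \ln\ln T\}}{2\pi}} .
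\]
\end{theorem}

This is the combination of Theorems~\ref{thm:draw}, \ref{thm:restart} and~\ref{thm:lower} below. All of our hard instances have the following form.

\medskip
\noindent{\bf Example: A tree relevance matrix.} Take a finite rooted tree, and let every node other than the root be a category. Each such node has an independent coin, whose probability of heads lies strictly between $0$ and $1$ and is called the \emph{bias} of the node. A node is relevant if its own coin and the coins of all its ancestors are heads. The root has no coin and counts as relevant. The type of the user is the set of relevant nodes. We call this a \emph{tree instance}.

Suppose that the tree is very wide, that its first $k$ levels have bias $a$, and that large categories hang below level $k$. Reaching them takes about $k/a$ opportunities, during which relevant products arrive only at rate $a$. The tree therefore behaves like an investment that matures at time $k/a$ and is discounted by about $e^{-\theta k/a}$.

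\section{Characteristics of the optimal payoff}\label{sec:prop}

\subsection{Property 1: Patience has bounded value}

\begin{lemma}\label{lem:growth}
If $0<\theta'\leq\theta\leq\infty$, then
\[
V(\theta)\leq V(\theta')\leq \frac{T_{\theta'}^2}{T_\theta}\,V(\theta).
\]
\end{lemma}

Let $p_{\max}=V(\infty)$ be the largest probability that a single category is relevant. The lemma gives $V(\theta)\leq T_\theta^2\,p_{\max}$. Since $T_{\theta/2}\leq2T_\theta$, it also bounds the late payoff of any policy:
\begin{equation}\label{eq:tail}
\sum_{t\geq n}e^{-\theta t}r_t(\psi)\leq e^{-\theta n/2}\,V(\theta/2)\leq 4T_\theta\, e^{-\theta n/2}\,V(\theta).
\end{equation}
So only the first $O(T_\theta\ln T_\theta)$ opportunities matter when $T_\theta$ is large. This is why the price stops growing at $\lambda=\ln T$.

\subsection{Property 2: A mixture of optimal policies covers an interval}

For each finite $\theta$ fix an optimal pure policy $\psi_\theta$, and define its \emph{mean payoff time} by
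\[
s(\theta)=\frac1{V(\theta)}\sum_{t\geq0}t\,e^{-\theta t}r_t(\psi_\theta).
\]
Jensen's inequality gives, for all finite $\theta$ and $\theta'$,
\begin{equation}\label{eq:tangent}
V(\theta)\geq V^{\psi_{\theta'}}(\theta)\geq V(\theta')\,e^{(\theta'-\theta)s(\theta')}.
\end{equation}
Multiplying this by the same inequality with $\theta$ and $\theta'$ exchanged shows that $s$ is nonincreasing.

\begin{definition}
The \emph{cost} of an interval $I=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+<\infty$, is
\[
m(I)=2+\sqrt{\frac{(\theta_+-\theta_-)\,(s(\theta_-)-s(\theta_+))}{2\pi}} .
\]
\end{definition}

\begin{lemma}\label{lem:mix}
For every such interval $I$ there is a distribution $\mu_I$ on pure policies such that $V^{\mu_I}(\theta)\geq V(\theta)/m(I)$ for all $\theta\in I$.
\end{lemma}

The constant $2\pi$ is the one that a Gaussian integral would give if $\ln V$ were quadratic in $\theta$. The lemma says that, up to the additive term $2$, no other shape is worse.

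\subsection{Property 3: Neighboring intervals cannot all be costly}

\begin{lemma}\label{lem:sum}
Let $\varepsilon>0$ and $\theta_i=\theta_0e^{-\varepsilon i}$ for $i=0,\dots,b$. Put $w=b\varepsilon$ and $x=\ln(1/\theta_b)$, and assume that $x>1$. Then
\[
\sum_{i=0}^{b-1}m([\theta_{i+1},\theta_i])\leq 2b+\sqrt{\frac{e^{\varepsilon}w}{2\pi}\cdot\frac{x}{x-1}\,\bigl(x+w+2\ln(2x)\bigr)} .
\]
\end{lemma}

The right side does not depend on the instance. When $x\to\infty$ and $w=O(\ln x)$, it equals
\begin{equation}\label{eq:sum}
2b+(1+o(1))\sqrt{e^\varepsilon wx/(2\pi)} .
\end{equation}

\section{Approximately optimal policies}\label{sec:pol}

\subsection{Policy 1: A single draw}

Divide the possible values of $\theta$ into blocks of equal length on a logarithmic scale. Choose one block $I$ with probability proportional to its cost, and follow a pure policy drawn from $\mu_I$. This gives the following bound.

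\begin{theorem}\label{thm:draw}
Let $T\to\infty$ and $1<\lambda\leq\ln T$. If $\ln\lambda\ln T$ is bounded, then so is $R(T,\lambda)$. If $\ln\lambda\ln T\to\infty$, then $R(T,\lambda)\leq(1+o(1))\sqrt{\ln T\ln\lambda/(2\pi)}$.
\end{theorem}

\subsection{Policy 2: Sparse restarts}

Blocks that are far apart need not compete. By \eqref{eq:tail}, the policy for an impatient user can be stopped long before a patient user is likely to leave. The next policy selects many blocks while keeping them far apart.

Fix $\varepsilon\in(0,1]$ and put $f(x)=\sqrt{x\ln x/(2\pi)}$. Let $x_i=\varepsilon i$, $\theta_i=e^{-x_i}$ and $I_i=[\theta_{i+1},\theta_i]$. For $i\geq i_0$, where $i_0$ is a large constant depending only on $\varepsilon$, define
\[
y_i=\frac{m(I_i)}{e^\varepsilon f(x_i)},\qquad n_i=\left\lceil \frac{4x_i}{\theta_{i+1}}\right\rceil .
\]

\noindent{\bf Policy (Sparse restarts).}
\begin{itemize}
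\item Show a product that is relevant with probability $p_{\max}$.
\item Lay half-open segments of lengths $y_{i_0},y_{i_0+1},\dots$ end to end on the real line. Draw $\xi$ uniformly from $[0,1)$, and \emph{select} block $i$ if its segment meets $\xi+\mathbb Z$.
\item Take the selected blocks in increasing order of $i$. For block $i$, draw a pure policy independently from $\mu_{I_i}$ and simulate it from an empty history for $n_i$ opportunities. If it requests a product that has already been shown, give it the recorded feedback and leave the opportunity unused.
\end{itemize}

This policy needs no information at all about the session length.

\begin{theorem}\label{thm:restart}
There is a constant $T_0$, depending only on $\varepsilon$, such that on every instance the sparse restart policy $\psi$ satisfies
\[
\frac{V(\theta)}{V^\psi(\theta)}\leq e^{2\varepsilon}\sqrt{\frac{\ln T_\theta\,\ln\ln T_\theta}{2\pi}}\qquad\text{whenever }T_\theta\geq T_0,
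\]
and $V(\theta)/V^\psi(\theta)\leq T_0^2$ otherwise. Hence $R(T,\lambda)\leq(1+o(1))\sqrt{\ln T\ln\ln T/(2\pi)}$ for all $\lambda$.
\end{theorem}

\subsection{A matching lower bound for $\beta$ close to 1}

\begin{theorem}\label{thm:lower}
Let $T\to\infty$ and $\lambda\in(1,T]$ with $\ln\lambda\ln T\to\infty$. There is a tree instance on which every randomized policy $\psi$ has a value of $\theta$ with $T/\lambda\leq T_\theta\leq T$ and
\[
\frac{V(\theta)}{V^\psi(\theta)}\geq(1-o(1))\sqrt{\frac{\ln T\cdot\min\{\ln\lambda,\ \ln\ln T\}}{2\pi}} .
\]
\end{theorem}

The instance has one subtree for each depth $k$ in a long range, and deeper subtrees offer a better chance of finding a large category. Let $\ln\theta$ range over an interval of length $w\approx\min\{\ln\lambda,\ln\ln T\}$, and let $\kappa\approx(\ln T)/w$. We choose the chances so that the fraction of the optimal payoff earned by any one subtree, as a function of $\ln\theta$, is a bump of area about $\sqrt{2\pi/\kappa}$. A subtree that is completed second comes too late to matter. Every policy therefore earns an average fraction of at most about $\sqrt{2\pi/\kappa}/w$, which is the reciprocal of the bound in the theorem.

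\section{The two greedy policies}\label{sec:greedy}

In this section $\beta\in(0,1)$ is known, and $[L]_\beta=(1-\beta^L)/(1-\beta)$. We recall the definitions from \cite{kfs}. Consider only the types consistent with the feedback so far and the categories not yet shown. One category \emph{dominates} another if it is relevant to a strictly larger set of types, in the sense of inclusion. Non-dominated categories that are relevant to the same types form a \emph{class}. Let $P(U)$ be the conditional probability that class $U$ is relevant, and let $L_U$ be its number of products.

Both policies choose a class of largest index, show one of its products, and show the rest if that product is relevant. They then discard the class and repeat. The \emph{naive} index is $P(U)[L_U]_\beta$. The \emph{farsighted} index \cite[Algorithm 4]{kfs} is
\[
P(U)\bigl([L_U]_\beta+\beta^{L_U}W_U\bigr),
\]
where $W_U$ is the farsighted policy's own payoff from the state in which $U$ has been found relevant and used up. The \emph{worst case ratio} of a policy is the infimum, over all instances, of its payoff divided by the optimal payoff.

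\begin{theorem}\label{thm:naive}
The worst case ratio of the naive greedy policy is at least $\frac{1-\beta}{1+\beta(1-\beta)}$ and at most $1-\beta$.
\end{theorem}

So as $\beta\to1$, the guarantee $\frac{1-\beta}{1+\beta}$ can be improved by a factor of $2$ and no more.

\begin{theorem}\label{thm:far}
The worst case ratio of the farsighted greedy policy is at most $12(1-\beta)$.
\end{theorem}

The example uses the policy's foresight against it. The policy predicts, correctly, that it would be distracted by decoys at the next level of a tree. It therefore prefers much weaker decoys at the current level. After $O(\ln\ln\frac1{1-\beta})$ levels, decoys with a total payoff of $4$ are enough to keep it at the root.

\section{Discussion and Conclusions}\label{sec:disc}

We have found the worst case cost of not knowing $\beta$, with its leading constant. This cost is unbounded, but it is far smaller than the factor of order $1/(1-\beta)$ that the greedy policies can lose.

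Some questions remain. Our two policies are built from optimal policies for known $\beta$, and we make no claim that they can be computed efficiently. They are also randomized. The lower bound applies to deterministic policies as well, but we do not know whether deterministic policies can match it. Our hard instances are very large, and the price may be smaller when there are few types or categories. Finally, the worst case ratio of the farsighted policy is determined here only within a factor of $12$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:growth}}
\begin{proof}
The first inequality is clear. For the second, let $\beta'=e^{-\theta'}\geq\beta$ and take a pure policy that is optimal for $\theta'$. Let $l_0,l_1,\dots$ be the products it shows as long as all feedback is negative. Let $o_t$ be the probability that its first relevant product appears at opportunity $t$. On that event its discounted payoff is at most $\beta'^{\,t}T_{\theta'}$. If $o_0^*\geq o_1^*\geq\cdots$ is the decreasing rearrangement of $(o_t)$, padded with zeros, then
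\[
V(\theta')\leq T_{\theta'}\sum_t\beta'^{\,t}o_t\leq T_{\theta'}\sum_t\beta'^{\,t}o_t^* .
\]
Product $l_t$ is relevant with probability at least $o_t$. Showing these products in decreasing order of $o_t$ therefore gives $V(\theta)\geq\sum_t\beta^to_t^*$.

The quantity $(1-\beta)\sum_t\beta^to_t^*$ is the mean of a nonincreasing function of a geometric random variable, so it is nonincreasing in $\beta$. Hence $\sum_t\beta'^{\,t}o_t^*\leq(T_{\theta'}/T_\theta)\sum_t\beta^to_t^*$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}
\begin{proof}
Put $A=\theta_+-\theta_-$ and $B=s(\theta_-)-s(\theta_+)$. Let $\rho(\theta',\theta)=V^{\psi_{\theta'}}(\theta)/V(\theta)\leq1$. By \eqref{eq:tangent},
\begin{equation}\label{eq:prod}
\rho(\theta',\theta)\,\rho(\theta,\theta')\geq\exp\bigl(-(\theta-\theta')(s(\theta')-s(\theta))\bigr).
\end{equation}
If $B=0$, then $\rho=1$ on $I\times I$ and there is nothing more to prove. Assume that $B>0$.

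\medskip\noindent{\bf Step 1: Reduction to an average.} It suffices to prove that
\begin{equation}\label{eq:avg}
\iint\rho(\theta',\theta)\,d\nu(\theta')\,d\nu(\theta)\geq\frac1{m(I)}
\end{equation}
for every finitely supported probability measure $\nu$ on $I$. Indeed, \eqref{eq:avg} shows that against each such $\nu$ some pure policy has average ratio at least $1/m(I)$. By the minimax theorem, for each finite subset of $I$ some distribution on pure policies has ratio at least $1/m(I)$ on the whole subset. These conditions define closed subsets of a compact simplex, so one distribution satisfies all of them.

\medskip\noindent{\bf Step 2: Comparison with a Gaussian kernel.} Define
\[
u(\theta)=\sqrt{B/A}\,(\theta-\theta_-)+\sqrt{A/B}\,\bigl(s(\theta_-)-s(\theta)\bigr).
\]
Then $u(\theta)\in[0,Z]$, where $Z=2\sqrt{AB}$. The inequality $(y+z)^2\geq4yz$ gives
\[
(u(\theta)-u(\theta'))^2\geq4(\theta-\theta')(s(\theta')-s(\theta)).
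\]
With \eqref{eq:prod} and the inequality of arithmetic and geometric means, we obtain
\[
\tfrac12\bigl(\rho(\theta',\theta)+\rho(\theta,\theta')\bigr)\geq e^{-(u(\theta)-u(\theta'))^2/8}.
\]
For finite measures on the line write $\langle\nu_1,\nu_2\rangle=\iint e^{-(u-v)^2/8}\,d\nu_1(u)\,d\nu_2(v)$. The left side of \eqref{eq:avg} is at least $\langle\bar\nu,\bar\nu\rangle$, where $\bar\nu$ is the image of $\nu$ under $u$.

\medskip\noindent{\bf Step 3: The energy estimate.} Let $\nu_0$ have density $1/\sqrt{8\pi}$ on $[0,Z]$, together with an atom of mass $1/2$ at each endpoint. Let $\overline\Phi$ be the upper tail of the standard normal law, which satisfies $\overline\Phi(z)\leq\frac12e^{-z^2/2}$ for $z\geq0$. For $u\in[0,Z]$,
\[
\int e^{-(u-v)^2/8}d\nu_0(v)=1-\overline\Phi\Bigl(\frac u2\Bigr)-\overline\Phi\Bigl(\frac{Z-u}2\Bigr)+\frac12e^{-u^2/8}+\frac12e^{-(Z-u)^2/8}\geq1 .
\]
Thus $\langle\bar\nu,\nu_0\rangle\geq1$. In $\langle\nu_0,\nu_0\rangle$, the density paired with itself contributes at most $Z/\sqrt{8\pi}$. The two cross terms contribute at most $1/2$ each, and the atoms paired with themselves contribute at most $1$. So $\langle\nu_0,\nu_0\rangle\leq2+Z/\sqrt{8\pi}=m(I)$. The Gaussian kernel is positive semidefinite, so the Cauchy--Schwarz inequality gives
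\[
1\leq\langle\bar\nu,\nu_0\rangle^2\leq\langle\bar\nu,\bar\nu\rangle\,m(I).
\]
This proves \eqref{eq:avg}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}
\begin{proof}
Write $g=\ln V$, $g_i=g(\theta_i)$ and $s_i=s(\theta_i)$. By \eqref{eq:tangent}, $g_{i+1}-g_i\geq(\theta_i-\theta_{i+1})s_i$. Equivalently,
\[
\theta_{i+1}(s_{i+1}-s_i)\leq(g_{i+1}+\theta_{i+1}s_{i+1})-(g_i+\theta_is_i).
\]
Summing over $i$ and using $s_0\geq0$ gives
\[
S:=\sum_{i=0}^{b-1}\theta_{i+1}(s_{i+1}-s_i)\leq g_b-g_0+\theta_bs_b .
\]
Again by \eqref{eq:tangent}, $(1-1/x)\,\theta_bs_b\leq g(\theta_b/x)-g_b$. Since $g_b\geq g_0$, it follows that
\[
S\leq\frac x{x-1}\bigl(g(\theta_b/x)-g_0\bigr)\leq\frac x{x-1}\bigl(x+w+2\ln(2x)\bigr).
\]
The last step is Lemma~\ref{lem:growth}, with $T_{\theta_b/x}\leq2xe^x$ and $T_{\theta_0}\geq e^{x-w}$ from \eqref{eq:T}. Finally $\theta_i-\theta_{i+1}\leq\varepsilon e^\varepsilon\theta_{i+1}$, so by the Cauchy--Schwarz inequality
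\[
\sum_{i=0}^{b-1}\sqrt{(\theta_i-\theta_{i+1})(s_{i+1}-s_i)}\leq\sqrt{b\,\varepsilon e^\varepsilon S}=\sqrt{e^\varepsilon wS}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:draw}}
\begin{proof}
The possible values of $\theta$ form an interval $[\theta_-,\theta_+]$. By \eqref{eq:T},
\[
x:=\ln(1/\theta_-)=\ln T+O(1/T),\qquad w:=\ln(\theta_+/\theta_-)=\ln\lambda+O(\lambda/T).
\]
Fix $\varepsilon>0$ and divide the interval into $b=\lceil w/\varepsilon\rceil$ blocks, each of logarithmic length $w/b\leq\varepsilon$. Let $m$ be their total cost. A block $I$ containing $\theta$ is chosen with probability $m(I)/m$, so by Lemma~\ref{lem:mix} the payoff is at least $V(\theta)/m$. By \eqref{eq:sum},
\[
m\leq2+2w/\varepsilon+(1+o(1))\sqrt{e^\varepsilon wx/(2\pi)} .
\]
This is bounded if $\ln\lambda\ln T$ is bounded. If $\ln\lambda\ln T\to\infty$, then $w=(1+o(1))\ln\lambda$ and $2+2w/\varepsilon=o(\sqrt{wx})$. As $\varepsilon$ was arbitrary, the theorem follows.
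\end{proof}

\subsection{Proof of Theorem~\ref{thm:restart}}
\begin{proof}
All estimates below are for fixed $\varepsilon$ and $j\to\infty$, and are uniform over instances.

\medskip\noindent{\bf Step 1: Selected blocks are far apart.} Let $d_j=\lceil(1+\varepsilon)\varepsilon^{-1}\ln j\rceil$. The blocks $j-d_j,\dots,j$ have total logarithmic length $(1+\varepsilon+o(1))\ln x_j$. By \eqref{eq:sum},
\[
\sum_{i=j-d_j}^{j}m(I_i)\leq\Bigl(\sqrt{(1+\varepsilon)e^\varepsilon}+o(1)\Bigr)f(x_j).
\]
On this range $f(x_i)=(1+o(1))f(x_j)$, and $\sqrt{(1+\varepsilon)e^\varepsilon}<e^\varepsilon$. So we can choose $i_0$ such that, with $y_i=0$ for $i<i_0$,
\[
\sum_{i=j-d_j}^{j}y_i\leq1\qquad\text{for all }j\geq i_0 .
\]
In particular $m(I_j)\leq e^\varepsilon f(x_j)$, and block $j$ is selected with probability exactly $y_j$. A half-open segment of length at most $1$ contains at most one point of $\xi+\mathbb Z$. Hence, when block $j$ is selected, none of the $d_j$ preceding blocks is selected.

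\medskip\noindent{\bf Step 2: The delay is negligible.} Let $\theta\in I_j$. If block $j$ is selected, its simulation starts no later than opportunity
\[
t_j=1+\sum_{i_0\leq i<j-d_j}n_i=O\bigl(j\,e^{\varepsilon(j-d_j)}\bigr)=O\bigl(j^{-\varepsilon}/\theta_j\bigr).
\]
So $e^{-\theta t_j}=1-o(1)$. A product requested at step $t$ of this simulation is really shown at opportunity $t_j+t$ or earlier, and different steps request different products. The real payoff is therefore at least $e^{-\theta t_j}$ times the payoff of the first $n_j$ simulated steps.

\medskip\noindent{\bf Step 3: The truncation is negligible.} We have $\theta n_j/2\geq2x_j$ and $T_\theta=O(e^{x_j})$. By Lemma~\ref{lem:mix} and \eqref{eq:tail}, the first $n_j$ simulated steps have expected payoff at least
\[
\Bigl(\frac1{m(I_j)}-O(e^{-x_j})\Bigr)V(\theta)=(1-o(1))\frac{V(\theta)}{m(I_j)} .
\]
The selection of blocks is independent of the type and of the policies drawn. Combining the three steps gives
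\[
V^\psi(\theta)\geq(1-o(1))\,\frac{y_jV(\theta)}{m(I_j)}=(1-o(1))\,\frac{V(\theta)}{e^\varepsilon f(x_j)} .
\]
Since $x_j=\ln T_\theta+O(1)$, the first claim holds for a suitable $T_0$. The first product alone gives $V^\psi(\theta)\geq p_{\max}\geq V(\theta)/T_\theta^2$, which proves the second claim. The bound on $R(T,\lambda)$ follows because $f$ is increasing and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Call a policy for a tree instance \emph{top-down} if it shows a product of a node only when the parent of that node is known to be relevant. We need a version of \cite[Lemma 3.2]{kfs} that holds for all $\theta$ at once. It rests on the same interchange idea.

\begin{lemma}\label{lem:top}
For every policy $\psi$ on a tree instance there is a top-down policy $\psi'$ with $V^{\psi'}(\theta)\geq V^\psi(\theta)$ for all $\theta$.
\end{lemma}
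\begin{proof}
The policy $\psi'$ simulates $\psi$. When $\psi$ requests a product $l$ of node $v$, the policy $\psi'$ walks from the root towards $v$, showing one product of each untried proper ancestor. It stops as soon as a node on the path is known to be irrelevant. Otherwise it ends by showing $l$, unless it has shown $l$ already. In either case it knows the feedback for $l$ and passes it to $\psi$.

Each walk shows at most one irrelevant product, and none if $l$ is relevant. So after each request, $\psi'$ has shown at least as many relevant products as $\psi$ and no more irrelevant ones. For every type and every $i$, the $i$th relevant product therefore comes no later under $\psi'$ than under $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All estimates are for $T\to\infty$, and are uniform in $\theta$ and in the policy.

\medskip\noindent{\bf Step 1: The instance.} Put
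\[
\Lambda=\ln T,\qquad \ell=\ln\Lambda,\qquad w=\min\{\ln\lambda,\ \ell-3\ln\ell\},\qquad \kappa=\frac{\Lambda-2\Lambda/\ell}{w},\qquad M=\Lambda^{10}.
\]
Then $w=(1+o(1))\min\{\ln\lambda,\ell\}$, $e^w\leq\Lambda/\ell^3$ and $\kappa\to\infty$. For large $T$ we also have $w\geq1/\Lambda$, so $\kappa\leq\Lambda^2$.

Let $\theta_0=-\ln(1-1/T)\in[1/T,2/T]$. We consider only $\theta\in[\theta_0,\theta_0e^w]$. Convexity of $z\mapsto-\ln(1-z)$ gives $\lambda\theta_0\leq-\ln(1-\lambda/T)$, so these values satisfy $T/\lambda\leq T_\theta\leq T$. By \eqref{eq:T} they also satisfy $T_\theta\geq T/\Lambda$. Define
\[
a=M\theta_0,\qquad k_-=\ell^2M,\qquad D=\kappa Me^{-w}-k_-,\qquad k_+=\kappa M-D,\qquad q_k=\frac1{T\Lambda}\Bigl(\frac{k+D}{\kappa M}\Bigr)^{\kappa}.
\]
As $k$ ranges over $[k_-,k_+]$, the sum $k+D$ ranges over $[\kappa Me^{-w},\kappa M]$. For large $T$ we have $a<1$ and $k_-+1\leq k_+\leq2\Lambda^2M$.

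Let $n=\lceil T^2\rceil$. For each integer $k\in[k_-,k_+]$ take a complete $n$-ary tree of depth $k$, called \emph{arm $k$}, and identify the roots of all the arms. Their other nodes are \emph{search nodes}, each with bias $a$ and one product. Give each node at depth $k$ of arm $k$ a further $n$ children. These are \emph{prizes}, each with bias $q_k$ and $n$ products.

\medskip\noindent{\bf Step 2: The worth of an arm.} Let $\eta=\theta/a\in[1/M,e^w/M]$. For real $k\in[k_-,k_+]$ put
\[
G_k(\theta)=q_ke^{-\eta k},\qquad h(\theta)=\max_{k\in[k_-,k_+]}G_k(\theta).
\]
The derivative of $\ln G_k$ in $k$ is $\kappa/(k+D)-\eta$. So the maximum is attained where $k+D=\kappa/\eta$, which is in range. It follows that
\begin{equation}\label{eq:bump}
\frac{G_k(\theta)}{h(\theta)}=\varphi\bigl(\eta(k+D)\bigr),\qquad\text{where }\varphi(y)=(y/\kappa)^\kappa e^{\kappa-y}.
\end{equation}
The same derivative has absolute value at most $e^w/M=o(1)$. Hence some integer $k$ has $G_k(\theta)\geq(1-o(1))h(\theta)$. Also, since $\eta k_-\leq\ell^2e^w\leq\Lambda/\ell$,
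\begin{equation}\label{eq:large}
T_\theta^2\,h(\theta)\geq\frac{T^2}{\Lambda^2}\,G_{k_-}(\theta)=\frac{T}{\Lambda^3}\,e^{-\kappa w-\eta k_-}\geq\frac{e^{\Lambda/\ell}}{\Lambda^3}.
\end{equation}
This grows faster than every power of $\Lambda$.

Let $\zeta_0,\zeta_1,\dots$ be independent Bernoulli variables of mean $a$. When a top-down policy shows a search node, the coin of that node is still unexposed. We may therefore take the coin of a search node shown at opportunity $t$ to be $\zeta_t$. Let $\sigma_k$ be the least $t$ with $\zeta_0+\dots+\zeta_{t-1}=k$. Then $E\sigma_k=k/a$.

\medskip\noindent{\bf Step 3: The payoff when $\theta$ is known.} Consider the policy that descends arm $k$ by trying children of its current node until one is relevant. At depth $k$ it tries prizes until one is relevant, and then shows all the products of that prize. If $n$ were infinite, its payoff from prizes would be
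\[
E[e^{-\theta\sigma_k}]\,\frac{q_kT_\theta}{1-\beta(1-q_k)}\geq e^{-\eta k}\,\frac{q_kT_\theta^2}{1+q_kT_\theta},
\]
by Jensen's inequality. The finiteness of $n$ has no effect on the first $n$ opportunities, so it costs at most $T_\theta e^{-\theta n}\leq Te^{-T}$. Since $q_kT_\theta\leq1/\Lambda$, Step 2 gives
\begin{equation}\label{eq:opt}
V(\theta)\geq(1-o(1))\,T_\theta^2\,h(\theta).
\end{equation}

\medskip\noindent{\bf Step 4: The payoff of an arbitrary policy.} By Lemma~\ref{lem:top} we may assume that $\psi$ is top-down. Let $\tau_k$ be the first opportunity at whose start some node at depth $k$ of arm $k$ is known to be relevant, with $\tau_k=\infty$ if there is none. We say that arm $k$ \emph{opens} at time $\tau_k$.

Search nodes contribute at most $aT_\theta\leq2M$ to the payoff. Given the history, the probability that the first relevant prize appears at opportunity $t$ is at most $\sum_kq_k\mathbf 1\{\tau_k\leq t\}$. In that event, prizes contribute at most $e^{-\theta t}T_\theta$ in total. Summing over $t$ gives
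\begin{equation}\label{eq:any}
V^\psi(\theta)\leq2M+T_\theta^2\,E\sum_kq_ke^{-\theta\tau_k}.
\end{equation}
Let $K$ be the first arm to open. If no arm opens, all terms involving $K$ below are taken to be zero. The law of $K$ does not depend on $\theta$. Different arms have no search node in common, so
\[
\tau_K\geq\sigma_K,\qquad\text{and}\qquad \tau_k\geq\sigma_{k+K}\quad\text{for }k\neq K.
\]

Let $\delta=\Lambda^{-4}$, and let $\mathcal E$ be the event that $\sigma_k\geq(1-\delta)k/a$ for every integer $k\in[k_-,2k_+]$. By Chernoff's bound, a binomial variable of mean at most $(1-\delta)k$ reaches $k$ with probability at most $(e^\delta(1-\delta))^k\leq e^{-\delta^2k/2}$. As $\delta^2k_-\geq\Lambda^2$, we get $P(\mathcal E^c)\leq2k_+e^{-\Lambda^2/2}$. The event $\mathcal E^c$ thus contributes at most $T^2k_+P(\mathcal E^c)=o(1)$ to \eqref{eq:any}.

For $k\leq2k_+$ we have $\eta k\leq4\Lambda^3$. So on $\mathcal E$, every integer $k\in[k_-,2k_+]$ satisfies $e^{-\theta\sigma_k}\leq e^{4/\Lambda}e^{-\eta k}$. Since $\eta K\geq\eta k_-\geq\ell^2$, on $\mathcal E$ we have
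\[
\sum_kq_ke^{-\theta\tau_k}\leq e^{4/\Lambda}\Bigl(G_K(\theta)+e^{-\eta K}\sum_{k\neq K}G_k(\theta)\Bigr)\leq e^{4/\Lambda}\Bigl(G_K(\theta)+k_+e^{-\ell^2}h(\theta)\Bigr).
\]
Here $k_+e^{-\ell^2}=o(1/\Lambda)$, because $k_+=e^{O(\ell)}$. Combining this with \eqref{eq:bump}--\eqref{eq:any} yields
\begin{equation}\label{eq:ratio}
\frac{V^\psi(\theta)}{V(\theta)}\leq(1+o(1))\,E\,\varphi\bigl(\eta(K+D)\bigr)+o(1/\Lambda).
\end{equation}

\medskip\noindent{\bf Step 5: Averaging over $\theta$.} Let $\ln\theta$ be uniform on $[\ln\theta_0,\ln\theta_0+w]$. For each fixed value of $K$, the mean of $\varphi(\eta(K+D))$ is at most
\[
\frac1w\int_0^\infty\varphi(y)\,\frac{dy}y=\frac{\Gamma(\kappa)\,e^\kappa}{w\,\kappa^\kappa}=\frac{1+o(1)}{w}\sqrt{\frac{2\pi}\kappa}=(1+o(1))\sqrt{\frac{2\pi}{\Lambda w}},
\]
by Stirling's formula. This exceeds $1/\Lambda$, so it absorbs the last term of \eqref{eq:ratio}. Some $\theta$ in the range therefore has $V^\psi(\theta)/V(\theta)\leq(1+o(1))\sqrt{2\pi/(\Lambda w)}$, as required.
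\end{proof}

\subsection{Proof of Theorem~\ref{thm:naive}}

In this proof and the next, $T=1/(1-\beta)$ and $V$ is the optimal payoff at $\beta$. In a tree instance, call an untried node a \emph{frontier node} if its parent is known to be relevant. In any state reached by a greedy policy, the frontier nodes are relevant independently, with probabilities strictly between $0$ and $1$. Every other untried node is dominated by a frontier node, as long as one exists. So the classes are exactly the single frontier nodes.

\begin{proof}
Let $G$ be the payoff of the naive policy and put $\rho=1/(T+\beta)=\frac{1-\beta}{1+\beta(1-\beta)}$. We prove that $G\geq\rho V$ by induction on the number of categories. The claim is trivial when $V=0$.

Suppose that the first class chosen has $L$ products and is relevant with probability $p$, so that its index is $g=p[L]_\beta$. A category of largest probability is not dominated. Hence $g\geq p_{\max}\geq V/T^2$, by Lemma~\ref{lem:growth}. Let $V_1$ and $V_0$ be the optimal payoffs after positive and negative feedback, with the class removed. As in \cite{kfs}, we bound $V$ by revealing this feedback for free. Products known to be relevant are best shown at once \cite[Lemma 3.1]{kfs}, so
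\[
V\leq g+p\beta^LV_1+(1-p)V_0 .
\]
By the induction hypothesis,
\[
G\geq g+\rho\bigl(p\beta^LV_1+(1-p)\beta V_0\bigr)\geq g+\rho\beta(V-g)=\rho Tg+\rho\beta V\geq\rho\Bigl(\frac1T+\beta\Bigr)V=\rho V .
\]

For the upper bound take $0<a<b<1$ and $0<c<1$. Give the root $n$ leaves of bias $b$ and $n$ further children of bias $a$, each with one product. Give each node of bias $a$ one child, with bias $c$ and $n$ products. The naive policy begins by showing the $n$ leaves of bias $b$, so $G\leq bT+\beta^nT$. Another policy tries the nodes of bias $a$ until one is relevant, and then shows the products of its child. Its payoff tends to $a(1+\beta cT)/(1-\beta+\beta a)$ as $n\to\infty$. The worst case ratio is thus at most
\[
\frac{bT(1-\beta+\beta a)}{a(1+\beta cT)} .
\]
Letting $c\to1$, then $b\to a$, and then $a\to0$ gives $1/(1+\beta T)=1-\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:far}}
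\begin{proof}
We may assume that $T>12$, since otherwise the bound is at least $1$. Put
\[
\alpha_i=2^{(3/2)^i},\qquad\gamma_i=\alpha_i^2,\qquad\text{so that}\qquad\alpha_i\gamma_{i+1}=\gamma_i^2 .
\]
Let $r$ be the least index with $\gamma_r\geq T$. We build a tree whose root is a \emph{gate} of level $0$. A gate of level $i<r$ has $2n$ children. Of these, $n$ are leaves of bias $\gamma_i/T$, called \emph{decoys} of level $i$. The other $n$ are gates of level $i+1$, with bias $\alpha_i/T$. Gates of level $r$ are leaves with $n$ products, and all other categories have one product. We keep $\beta$ fixed and let $n\to\infty$. Write $W$ for the payoff of the farsighted policy from a given state.

\medskip\noindent{\bf Claim 1:} \emph{If the frontier contains $m$ decoys of bias $b$, then $W\geq b[m]_\beta$.}

We use induction on $m$, the case $m=0$ being trivial. Whichever node is tried, both successor states have payoff at least $c=b[m-1]_\beta$. Since $c\leq T$, we have $[L]_\beta+\beta^Lc\geq1+\beta c$ for every $L\geq1$. So a frontier node of bias $q$ has index at least $q(1+\beta c)$. If the chosen node has bias $q$, its index is the largest, and is therefore at least $\max\{q,b\}(1+\beta c)$. Hence
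\[
W\geq\max\{q,b\}(1+\beta c)+(1-q)\beta c\geq b+\beta c=b[m]_\beta .
\]

Define the \emph{rank} of a state to be the largest $i<r$ such that a gate of level $i$ is known to be relevant. In a state of rank $i$, every frontier node has bias at most $\gamma_i/T$.

\medskip\noindent{\bf Claim 2:} \emph{Uniformly over states of rank $i$ whose frontier contains at least $n$ decoys of level $i$, we have $W\leq\gamma_i+o(1)$.}

We use downward induction on $i$. In any state of rank $i$, a frontier gate of level $i+1$ has index at most
\[
\frac{\alpha_i}T\bigl(1+\beta\gamma_{i+1}+o(1)\bigr)=\frac{\alpha_i+\beta\gamma_i^2+o(1)}T .
\]
For $i+1=r$ this holds because no payoff exceeds $T=1+\beta T\leq1+\beta\gamma_r$. For $i+1<r$ it follows from the induction hypothesis, because a relevant gate adds $n$ decoys of level $i+1$ to the frontier. On the other hand, if the frontier has more than $m$ decoys of level $i$, Claim 1 shows that each of them has index at least
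\[
\frac{\gamma_i+\beta\gamma_i^2(1-\beta^m)}T .
\]
Since $\gamma_i>\alpha_i$, there is an $m$ independent of $n$ for which the second bound exceeds the first for all large $n$. The policy then tries no gate of level $i+1$ during its first $n-m$ opportunities. Throughout this period the rank stays equal to $i$, and each product shown is relevant with conditional probability at most $\gamma_i/T$. Thus $W\leq\gamma_i+\beta^{n-m}T$, which proves the claim.

\medskip
By Claim 2, the farsighted policy earns at most $\gamma_0+o(1)=4+o(1)$ from the initial state.

Now consider the policy that ignores the decoys, descends through the gates, and uses up the first relevant gate of level $r$. As $n\to\infty$, the numbers of trials at the successive levels become independent geometric variables $N_i$ with success probabilities $\alpha_i/T$. These satisfy $E\beta^{N_i}=\beta\alpha_i/(1+\beta\alpha_i)$. The relevant gate of level $r$ is first shown at opportunity $\sum_{i<r}N_i-1$, so
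\[
V\geq\frac T\beta\prod_{i<r}\frac{\beta\alpha_i}{1+\beta\alpha_i}-o(1).
\]
Since $\alpha_0=2$ and $11/12<\beta<1$,
\[
\beta\prod_{i\geq0}\Bigl(1+\frac1{\beta\alpha_i}\Bigr)\leq\frac32\prod_{i\geq1}\Bigl(1+\frac{12}{11\alpha_i}\Bigr)<\frac32\cdot1.39\cdot1.23\cdot1.11\cdot1.04<3,
\]
where the factor $1.04$ bounds the product over all $i\geq4$. Hence $V\geq T/3$ for large $n$, and the worst case ratio is at most $12/T=12(1-\beta)$.
\end{proof}

\end{document}
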